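\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\emax}{\eta_{max}}
\newcommand{\ecrit}{\eta_{crit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}_\mu}

\title{The Edge of Stability of Kernel SGD Is at Tail-Index One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant stepsize $\eta$ produces heavy tails from light-tailed data. In finite-dimensional linear regression the tail-index $\alpha$ can be any positive number, and when $\alpha<1$, SGD can be stable at arbitrarily sharp minima. We show that this cannot happen in kernel regression, which includes infinitely wide neural networks in the tangent kernel regime. For every continuous universal kernel, every non-atomic input distribution with compact connected support, and every batch-size, we prove that SGD is almost surely stable \emph{if and only if} $\alpha\ge1$. Consequently, the stable stepsizes form an interval, $\alpha$ is monotone in the stepsize and the batch-size, and stability forces the curvature to be at most $2/\eta$. Under a locality condition on the kernel, we then prove that the infinite-variance regime, if it is non-empty, ends at $\alpha=1$ exactly. For smooth kernels with any batch-size $b\ge2$, and for the ReLU tangent kernel on the sphere with large $b$, we show that this regime is non-empty and that $\alpha$ goes continuously from $2$ to $1$ across it.
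\end{abstract}

\section{Introduction}

Supervised learning with the square loss asks for a predictor $x$ that minimizes the population risk
\[
F(x):=(1/2)\,\E_{(z,y)}\big[(x(z)-y)^2\big],
\]
where $z$ is an input and $y$ is its label. Suppose that $x$ ranges over the Hilbert space $\cH$ of a kernel $K$. Stochastic gradient descent (SGD) with stepsize $\eta$ and batch-size $b$ then reads
\begin{equation}\label{sgd}
x_k=x_{k-1}-(\eta/b)\sum\nolimits_{i=1}^b\big(x_{k-1}(z_{k,i})-y_{k,i}\big)K(z_{k,i},\cdot).
\end{equation}
This recursion also describes the predictions of a neural network in the infinite-width limit of \citet{jacot}.

Heavy tails have been reported in the gradient noise and in the weights of deep networks \citep{ssg,mm}. \citet{gsz} traced such tails to the multiplicative noise in SGD, using the theory of \citet{kesten}; see also \citet{hm}. For linear regression with isotropic Gaussian inputs, they described three stepsize regimes: a limit with finite variance, a limit with infinite variance, and no guarantee of convergence. They also proved that the tail-index $\alpha$ is monotone in $\eta$, $b$ and the curvature, provided that $\alpha\ge1$. \citet{dm} closed gaps in the proof of the tail asymptotics and extended the monotonicity in $\eta$ to rotation-invariant data, again for $\alpha>1$. They pointed out that for general data the set of stable stepsizes is hard to determine.

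A second line of work explains the preference of SGD for flat minima through stability \citep{wme,mulayoff}. It uses stability in mean square, which is also the setting of the theory of kernel SGD \citep{db,bbg}, and so it stops where the infinite-variance regime begins. A single run, however, is governed by almost sure stability \citep{ce}, and in finite dimension this implies no bound on the curvature. For example, take one feature $a$ and $\eta=b=1$. Let $a^2$ be very close to $1$ half of the time and close to a large number $L$ otherwise. Then $\E\log|1-a^2|<0$, so SGD is stable, although the curvature is about $L/2$. In this example $\alpha<1$. Both accounts of SGD therefore leave the same question open: \emph{how heavy can the tails become before SGD loses stability?}

\textbf{Contributions.} We answer this question for kernel regression.

(i) For every continuous universal kernel, and with no symmetry assumption on the inputs, a tail-index in $(0,1)$ is impossible. Almost sure stability is equivalent to stability of the first moment (Theorem~\ref{thm:main}). As a result, $\alpha$ is monotone in $\eta$ and $b$ without restriction, and stability implies flatness.

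(ii) With noisy labels, the same stepsize $\emax$ separates convergence in distribution from divergence in probability, and $\alpha$ is the tail-index of the limiting prediction error (Theorem~\ref{thm:noisy}).

(iii) For local kernels, the infinite-variance regime can only end at $\alpha=1$ (Theorem~\ref{thm:edge}). This value does not depend on the spectrum of the Hessian, the input dimension or the batch-size. We show that it is attained for the Gaussian kernel and for tangent kernels of $\tanh$ and ReLU networks (Corollary~\ref{cor:nn}).

We know of no earlier result that locates the threshold of almost sure stability in kernel regression. The closest work in method concerns directed polymers, where \citet{jl} identified the critical moment exponent of the partition function. We take two ideas from them: repeated attempts at a large excursion of logarithmic duration, and the identification of a critical exponent through the failure of right-continuity. The first is related to the rare-stretch argument of \citet{gt}. Partial sums of fractional moments play a similar role in \citet{lacoin}. Our Lemma~\ref{lem:crit} is a finite-size criterion in the style of \citet{dglt}; see also \citet{drs}. Those models have positive weights, whereas SGD has cancellations. We handle these in Lemma~\ref{lem:restart}, and the value $\alpha=1$ comes from Lemma~\ref{lem:screen}.

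\section{Technical Background}

\textbf{Tail-index.} We say that a random variable $X$ has tail-index $\alpha\in(0,\infty]$ if $\log\PP(|X|>t)/\log t\to-\alpha$ as $t\to\infty$.

\textbf{Universal kernels.} Let $K$ be a continuous positive semi-definite kernel on a compact metric space $\cZ$, with reproducing kernel Hilbert space $(\cH,\|\cdot\|)$. The feature of an input $z$ is $a_z:=K(z,\cdot)$, so that $f(z)=\langle a_z,f\rangle$. The kernel is \emph{universal} if $\cH$ is dense in $C(\cZ)$ \citep{sc}. By the Hahn--Banach theorem, this means that
\begin{equation}\label{univ}
\nu\mapsto\int a_z\,\nu(dz)\quad\text{is injective on finite signed measures.}
\end{equation}

Let $\mu$ be a probability measure of full support, and write $\|\cdot\|_s$ for the norm of $L^s(\mu)$. Bounded subsets of $\cH$ are equicontinuous, so weak convergence in $\cH$ implies uniform convergence. Considering weak limit points gives the following fact:
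\begin{equation}\label{weak}
\text{if $\sup\nolimits_n\|f_n\|<\infty$ and $f_n\to0$ in $\mu$-measure, then $f_n\to0$ weakly.}
\end{equation}

\textbf{Martingale inequalities.} For real martingale differences $d_i$ we use the bounds
\begin{align}
\E\Big|\sum d_i\Big|^s&\le2\sum\E|d_i|^s, &&1\le s\le2,\label{vbe}\\
\E\Big|\sum d_i\Big|^s&\le C_s\,\E\Big(\sum d_i^2\Big)^{s/2}, &&s>1,\label{bdg}\\
\E\Big|\sum d_i\Big|^s&\le C_s\,\E\Big(\sum\E[d_i^2\mid\cF_{i-1}]\Big)^{s/2}+C_s\sum\E|d_i|^s, &&s\ge2.\label{ros}
\end{align}
The first is due to \citet{vbe}. The others are the inequalities of Burkholder and Rosenthal; see \citet{hh}.

\section{Setup and Main Theoretical Results}

We consider \eqref{sgd} in the one-pass setting, where the inputs $z_{k,i}$ are i.i.d.\ with law $\mu$. The following assumptions hold throughout.
\begin{itemize}
\item[\textbf{(A1)}] $\cZ$ is a compact connected metric space, and $\mu$ has full support and no atoms.
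\item[\textbf{(A2)}] $K$ is continuous and universal, and $\max_zK(z,z)=1$.
\end{itemize}
The last condition only fixes the unit of $\eta$. The Hessian of $F$ is $H:=\int a_z\otimes a_z\,\mu(dz)$. It satisfies $\langle f,Hf\rangle=\|f\|_2^2$ and has eigenvalues $1>\lambda_1\ge\lambda_2\ge\dots>0$. Define
\[
\hat H_k:=\frac1b\sum_{i=1}^ba_{z_{k,i}}\otimes a_{z_{k,i}},\qquad M_k:=I-\eta\hat H_k,\qquad\Pi_k:=M_k\cdots M_1,\qquad D:=I-\eta H.
\]
Following \citet{gsz}, we introduce
\[
h(s):=\lim_{k\to\infty}\big(\E\|\Pi_k\|^s\big)^{1/k},\qquad\alpha=\alpha(\eta):=\sup\{s\ge0:h(s)\le1\}.
\]
Since $\Pi_k-I$ has finite rank, we always have $h(s)\ge1$, and the top Lyapunov exponent is never negative. We therefore describe stability directly.

Two runs that use the same data and initially differ by $f$ differ by $\Pi_kf$ after $k$ steps. The differences between their training predictions are measured by the \emph{residuals}
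\[
r_k(f):=\max_{i\le b}\big|(\Pi_{k-1}f)(z_{k,i})\big|,\qquad R(f):=\sup_{k\ge1}r_k(f).
\]
Changing one label changes the iterate by a multiple of a feature. So we write $r_k$ and $R$ for the case $f=a_z$, where $z\sim\mu$ is independent of the batches. We call SGD \emph{stable} if $R<\infty$ almost surely, that is, if a single label has a bounded effect on the later training predictions.

\begin{theorem}\label{thm:main}
For every $b\ge1$ there exists $\emax\in[2,2/\lambda_1]$ such that the following holds.

(i) If $\eta\le\emax$, then $\alpha\ge1$, SGD is stable, and $R$ has tail-index $\alpha$. Moreover, $\alpha=\infty$ if and only if $\eta\le2$.

(ii) If $\eta>\emax$, then $\alpha=0$, and $R(f)=\infty$ almost surely for every non-zero $f\in\cH$.

(iii) The index $\alpha$ is non-increasing and left-continuous in $\eta$, and non-decreasing in $b$.
\end{theorem}

All proofs are in the Appendix. The reason for Theorem~\ref{thm:main} is as follows. Each step adds to the iterate features at new points, with coefficients proportional to the residuals. By \eqref{univ}, a feature cannot be cancelled by an absolutely convergent series of other features. Hence $\sum_kr_k=\infty$ at every stepsize. On the other hand, each residual of size $u$ starts an excursion to a given level $L$ with probability about $(u/L)^\alpha$. If $\alpha<1$, these probabilities have an infinite sum, and every level is eventually reached.

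\textbf{Relation to flat minima.} By Theorem~\ref{thm:main}, stability implies $\lambda_1\le2/\eta$, with no moment assumption on the iterates. The example in the Introduction is thus fragile. Realize its feature as a continuous function $a$ on $\cZ$. Adding an arbitrarily small multiple of a universal kernel to $a(z)a(z')$ makes SGD unstable.

We next turn to the iterates themselves, under the following model for the labels.
\begin{itemize}
\item[\textbf{(A3)}] $y_{k,i}=x_\star(z_{k,i})+\sigma\xi_{k,i}$, where $x_\star\in\cH$, $\sigma>0$, and the $\xi_{k,i}$ are i.i.d.\ standard Gaussian variables independent of the inputs.
\end{itemize}
Let $\ecrit:=\sup\{\eta:\alpha(\eta)\ge2\}\in[2,\emax]$ be the mean-square threshold.

\begin{theorem}\label{thm:noisy}
Assume \textbf{(A3)}. Let $x_0\in\cH$, and let $e_k:=x_k(z)-x_\star(z)$ be the error at an independent test input $z\sim\mu$.

(i) If $\eta\le\emax$ and $\eta\ne\ecrit$, then $e_k$ converges in distribution. The limit does not depend on $x_0$ and has tail-index $\alpha$. Its variance is finite if $\eta<\ecrit$.

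(ii) If $\eta>\emax$, then $|e_k|\to\infty$ in probability.
\end{theorem}

\textbf{Three regimes for the stepsize.} The regimes of \citet{gsz} are therefore consecutive intervals for all such kernels and inputs. (I) For $\eta<\ecrit$ the limit has finite variance. (II) For $\ecrit<\eta\le\emax$ it has a tail-index in $[1,2)$. (III) For $\eta>\emax$ the predictions diverge.

To find where regime (II) ends, we need to know how full-batch gradient descent forgets a feature.
\begin{itemize}
\item[\textbf{(A4)}] (Locality.) There exists $\beta\in(1,\infty]$ such that, for all $\eta\in(0,2/\lambda_1)$ and $\eps>0$,
\[
\sup\nolimits_z\|D^ta_z\|_1=O(t^{-1+\eps}),\qquad\sup\nolimits_z\|D^ta_z\|_\infty=O(t^{-1+1/\beta+\eps}).
\]
\end{itemize}
Informally, what remains of $a_z$ after $t$ steps is a bump of height $t^{-1+1/\beta}$ on a set of measure $t^{-1/\beta}$. In our examples, $\beta$ is the decay exponent of the eigenvalues $\lambda_j$.

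\begin{theorem}\label{thm:edge}
Assume \textbf{(A4)}.

(i) Either $\alpha(\emax)=1$ or $\alpha(\emax)\ge2\beta$. In particular, if regime (II) is non-empty, then $\alpha(\emax)=1$.

(ii) Suppose that $\alpha(\ecrit)<2\beta$. Then $\ecrit<\emax$, and $\alpha$ is continuous on $[\ecrit,\emax]$ with $\alpha(\ecrit)=2$ and $\alpha(\emax)=1$. Theorem~\ref{thm:noisy}(i) then also holds at $\eta=\ecrit$.

(iii) The hypothesis of (ii) holds if $\beta=\infty$ and $b\ge2$. For any $\beta$, it holds for all sufficiently large $b$ if $\lambda_1$ is simple.
\end{theorem}

\textbf{Further discussions.} Some form of locality is needed for tail-indices just above one to occur. Indeed, if $\alpha>1$, then Jensen's inequality and Lemma~\ref{lem:count}(c) give
\[
\sum\nolimits_{t<N}\int\|D^ta_z\|_1\,\mu(dz)=O(N^{1-1/\alpha+\eps}).
\]
For $\alpha$ close to one, this is nearly an averaged form of the first bound in \textbf{(A4)}. That bound concerns the eigenfunctions of the Hessian as well as its eigenvalues.

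\section{Examples}

We now verify our assumptions for standard kernels. Each kernel is rescaled so that $\max_zK(z,z)=1$.

\begin{proposition}\label{prop:ex}
(i) Let $\cZ$ be the closure of a bounded connected Lipschitz domain in $\mathbb R^p$, and let $\mu$ have a density bounded away from zero. If $K$ is universal and is the restriction of a $C^\infty$ kernel on $\mathbb R^p$, then \textbf{(A4)} holds with $\beta=\infty$.

(ii) Let $\mu$ be uniform on $\cZ=\mathbb S^{p-1}$ with $p\ge2$, let $\omega\sim\mathcal N(0,I_p)$, and let
\[
K(z,z')\propto1+\E\big[(\omega^Tz)_+(\omega^Tz')_+\big]+(1+z^Tz')\,\PP\big(\omega^Tz>0,\ \omega^Tz'>0\big).
\]
Then $K$ is universal, $\lambda_1$ is simple, and \textbf{(A4)} holds with $\beta=p/(p-1)$.
\end{proposition}

Part (i) covers the Gaussian kernel. It also covers the tangent kernel of a two-layer $\tanh$ network with Gaussian weights and biases, which is universal by \citet{cybenko}. The kernel in (ii) is the tangent kernel of a two-layer ReLU network whose biases are trained and initialized at zero. Theorems~\ref{thm:main}--\ref{thm:edge} now give the following.

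\begin{corollary}\label{cor:nn}
Assume \textbf{(A3)}. Consider Proposition~\ref{prop:ex}(i) with any $b\ge2$, or Proposition~\ref{prop:ex}(ii) with $b$ sufficiently large. Then the prediction error converges in distribution if and only if $\eta\le\emax$. As $\eta$ runs through $[\ecrit,\emax]$, the tail-index of the limit takes every value in $[1,2]$, and it equals $1$ at $\emax$.
\end{corollary}

\section{Conclusion and Future Directions}

In kernel regression, the tail-index determines whether SGD is stable, and the threshold is $\alpha=1$. Three questions remain open. (i) We do not prove that $\alpha$ is strictly decreasing. In particular, we do not exclude that $\alpha=1$ on an interval ending at $\emax$. (ii) For $\eta>\emax$ we prove divergence, and exponential growth of every moment of $\|\Pi_k\|$, but not positivity of the Lyapunov exponent. (iii) Our statements on neural networks let the width tend to infinity before the number of iterations. It would be useful to know for how long they describe a network of finite width.

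\appendix

\section{Proofs of Main Results}

We write $f_k:=\Pi_kf$. Unless $f$ is specified, $f=a_z$ with $z\sim\mu$. The $\sigma$-field $\cF_k$ is generated by $f$ and the first $k$ batches. We set
\[
R_n(f):=\max_{k\le n}r_k(f),\quad G_n(t):=\PP(R_n>t),\quad G(t):=\PP(R>t),\quad S_q:=\Big(\sum\nolimits_kr_k^q\Big)^{1/q}.
\]
The positive constants $c,C$ change from line to line. Unless stated otherwise, they may depend on $K,\mu,\eta,b$ and the exponents involved. Since $\|a_z\|\le1$ and $\hat H_k\succeq0$,
\begin{equation}\label{step}
\|f_k-f_{k-1}\|\le\eta r_k,\qquad\|f_k\|^2\le\|f_{k-1}\|^2+\eta^2r_k^2.
\end{equation}
The lemmas used below are proved in Appendix~\ref{app:lem}, independently of the theorems.

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\alpha<1$, and let $f\ne0$. By Lemma~\ref{lem:count}(a) with $q=1$, we have $\sum_kr_k(f)<\infty$ almost surely on $\{R(f)\le L\}$. By Lemma~\ref{lem:screen}, this event is null for every $L$. Hence $R(f)=\infty$ almost surely. In particular $G\equiv1$, and Lemma~\ref{lem:burst}(a) gives $\alpha=0$. We conclude that $\alpha\in\{0\}\cup[1,\infty]$.

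Now let $s\ge1$ and $\theta\in(0,1)$, and let $B_k$ be independent Bernoulli$(\theta)$ variables. Given the inputs, the conditional mean of $(I-B_k\eta\hat H_k)\cdots(I-B_1\eta\hat H_1)$ is the product $\Pi_k^{\theta\eta}$ for the stepsize $\theta\eta$. By Jensen's inequality,
\[
\E\|\Pi_k^{\theta\eta}\|^s\le\max\nolimits_{j\le k}\E\|\Pi_j^{\eta}\|^s.
\]
For the batch-size we use the leave-one-out argument of \citet{gsz}. Delete a uniformly chosen input from each batch of size $b+1$. This gives a product with batch-size $b$, whose conditional mean is the product with batch-size $b+1$. So for $s\ge1$ the property $h(s)=1$ is preserved when $\eta$ decreases or $b$ increases. Since $\alpha\notin(0,1)$, the monotonicity in (iii) follows from Lemma~\ref{lem:burst}(a). Left-continuity then follows from Lemma~\ref{lem:burst}(c).

Thus $\{\eta:\alpha\ge1\}$ is an interval $(0,\emax]$. It contains $(0,2]$ by Lemma~\ref{lem:burst}(d). Jensen's inequality gives $h(1)\ge\|D\|$, so $\emax\le2/\lambda_1$. The remaining claims in (i) follow from Lemma~\ref{lem:burst}. \qed

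\subsection{Proof of Theorem~\ref{thm:noisy}}

We have $x_k-x_\star=M_k(x_{k-1}-x_\star)+(\sigma\eta/b)\sum_i\xi_{k,i}a_{z_{k,i}}$. Since the $M_k$ are self-adjoint,
\[
e_k=\langle M_1\cdots M_ka_z,x_0-x_\star\rangle+\frac{\sigma\eta}{b}\sum_{t\le k}\sum_{i\le b}\xi_{t,i}\,(M_{t+1}\cdots M_ka_z)(z_{t,i}).
\]
Reversing the order of the $k$ batches gives
\begin{equation}\label{dual}
e_k\overset{d}{=}\langle f_k,x_0-x_\star\rangle+\frac{\sigma\eta}{b}T_k\,\xi,\qquad T_k^2:=\sum_{j\le k}\sum_{i\le b}f_{j-1}(z_{j,i})^2,
\end{equation}
where $\xi$ is an independent standard Gaussian variable. Note that $R\le T_\infty\le\sqrt b\,S_2$.

If $\eta>\emax$, then $T_k\to\infty$ almost surely. Hence $\PP(|e_k|\le t)\le\E\min(1,Ct/T_k)\to0$, which proves (ii).

For (i), we have
\begin{equation}\label{Smom}
\E S_2^s<\infty\quad\text{for all }0<s<\alpha.
\end{equation}
If $\eta>\ecrit$, this is Lemma~\ref{lem:count}(b) with $q=2$. If $\eta<\ecrit$, it is Lemma~\ref{lem:ms}, which also gives $\E S_2^2<\infty$.

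By \eqref{Smom} and \eqref{step}, almost surely $(f_k)$ is bounded in $\cH$ and $r_k\to0$. The conditional Borel--Cantelli lemma gives $\sum_k\mu(|f_k|>u)<\infty$ for every $u>0$. So $f_k\to0$ weakly by \eqref{weak}, and the right side of \eqref{dual} converges to $(\sigma\eta/b)T_\infty\xi$. This limit has all moments of order below $\alpha$, and $\PP(|T_\infty\xi|>t)\ge\PP(|\xi|>1)G(t)$. Its tail-index is therefore $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:edge}}

The hypothesis of Lemma~\ref{lem:crit} holds with $s=2$ if $2<\alpha<2\beta$. It holds for all $s<\alpha$ close to $\alpha$ if $1<\alpha\le2$. Together with Lemma~\ref{lem:res}(b), this gives two facts.
\begin{itemize}
\item[(I)] If $2<\alpha(\eta)<2\beta$, then $\alpha(\eta')\ge2$ for some $\eta'>\eta$.
\item[(II)] If $1<\alpha(\eta)\le2$, then $\alpha$ is right-continuous at $\eta$.
\end{itemize}

Since $\alpha$ vanishes to the right of $\emax$, these facts exclude $\alpha(\emax)\in(1,2\beta)$. If $\emax>\ecrit$, then $\alpha(\emax)<2$, so $\alpha(\emax)=1$. This proves (i).

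By left-continuity, $\alpha(\ecrit)\ge2$. If $\alpha(\ecrit)<2\beta$, then (I) forces $\alpha(\ecrit)=2$, and (II) gives $\emax>\ecrit$. At any $\eta\in[\ecrit,\emax)$, right-continuity follows from (II) if $\alpha(\eta)>1$, and from Theorem~\ref{thm:main} if $\alpha(\eta)=1$. At $\ecrit$, Lemma~\ref{lem:crit} gives $\E S_2^s\le\sum_k\E r_k^s<\infty$ for $s<2$ close to $2$. This is \eqref{Smom}, so the proof of Theorem~\ref{thm:noisy}(i) applies. This proves (ii).

For (iii), expanding the square gives
\[
\E\|M_1f\|^2\le\|f\|^2-\eta\Big(2-\eta\,\frac{1+(b-1)\lambda_1}{b}\Big)\|f\|_2^2.
\]
If $b\ge2$, the bracket is positive for some $\eta>2$. At this stepsize $\sum_k\E r_k^2<\infty$, so $\alpha\ge2$. Hence $\ecrit>2$ and $\alpha(\ecrit)<\infty$, which settles the case $\beta=\infty$. The claim for large $b$ follows from Lemma~\ref{lem:batch}. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

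(i) The space $\cH$ embeds continuously in $C^j(\cZ)$ for every $j$ \citep[Section~4.3]{sc}. The Gagliardo--Nirenberg inequality then gives $\|f\|_\infty\le C_\eps\|f\|_2^{1-\eps}\|f\|^\eps$. By the spectral theorem, $\|D^tf\|_2\le Ct^{-1/2}\|f\|$. Therefore
\[
\|D^ta_z\|=\sup\nolimits_{\|f\|\le1}|(D^tf)(z)|\le Ct^{-(1-\eps)/2}.
\]
It follows that $|(D^ta_z)(z')|\le\|D^{\lfloor t/2\rfloor}a_z\|\,\|D^{\lceil t/2\rceil}a_{z'}\|\le Ct^{-1+\eps}$.

(ii) Let $Z_n$ be the reproducing kernel of the spherical harmonics of degree $n$, so that $|Z_n|\le C(n+1)^{p-2}$. Write $K=\sum_n\Lambda_nZ_n$. The coefficients are computed in \citet[Appendix~D]{bach} and \citet{bm}. We have $\Lambda_0,\Lambda_1>0$. With $P(n):=c_1\Gamma(\frac n2)^2/\Gamma(\frac{n+p}2)^2$, we have $\Lambda_n=P(n)$ for odd $n\ge3$, and
\[
\Lambda_n=\frac{nP(n-1)+(n+p-2)P(n+1)}{2n+p-2}+c_2\frac{\Gamma(\frac{n-1}2)^2}{\Gamma(\frac{n+p+1}2)^2}\quad\text{for even }n\ge2,
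\]
where $c_1,c_2>0$. All $\Lambda_n$ are positive, so $K$ is universal. Since $K>0$ pointwise, $\lambda_1$ is simple by the Perron--Frobenius theorem.

We have $D^ta_z=\sum_n\Lambda_n(1-\eta\Lambda_n)^tZ_n(z,\cdot)$. Any fixed set of degrees contributes an exponentially small term. On each parity class, Stirling's series shows that $\Lambda_n=\psi(n)$ for a smooth function with $\psi(n)\asymp n^{-p}$ and $\psi^{(j)}(n)=O(n^{-p-j})$. Put $F_t:=\psi(1-\eta\psi)^t$ for $n\ge n_0$ and $F_t:=0$ otherwise, with $n_0$ large. The chain rule gives
\[
|F_t^{(j)}(n)|\le C_jn^{-p-j}e^{-ctn^{-p}},\qquad n>n_0.
\]
Hence $\|D^ta_z\|_\infty\le C\sum_{n\ge1}n^{-2}e^{-ctn^{-p}}\le Ct^{-1/p}$, which is the second bound in \textbf{(A4)}.

The Ces\`aro means of order $p-1$ of the series $\sum_nZ_n$ are non-negative, and so have $L^1$ norm one (Kogbetliantz's theorem; see \citealp[Section~2.4]{dx}). Summing by parts $p$ times, with $\Delta$ the forward difference, we get
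\[
\Big\|\sum_nF_t(n)Z_n(z,\cdot)\Big\|_1\le C\sum_n(n+1)^{p-1}|\Delta^pF_t(n)|\le C\sum_{n\ge1}n^{-p-1}e^{-ctn^{-p}}\le\frac Ct.
\]
Restricting the sum to one parity takes the even or odd part of the function, which does not increase its $L^1$ norm. This proves the first bound in \textbf{(A4)}. \qed

\section{Supporting Lemmas}\label{app:lem}

We first show that the residuals are never summable.

\begin{lemma}\label{lem:screen}
For every $\eta>0$ and every non-zero $f\in\cH$, we have $\sum_kr_k(f)=\infty$ almost surely.
\end{lemma}

\begin{proof}
Suppose that the sum is finite with positive probability. On this event, $f_k$ converges in $\cH$ to some $f_\infty$ by \eqref{step}, and $f_\infty(z_{k,1})\to0$. Almost surely the points $z_{k,1}$ visit every open ball infinitely often, so $f_\infty=0$. This means that
\[
f=\int a_z\,\nu(dz),\qquad\nu:=\frac\eta b\sum_{k,i}f_{k-1}(z_{k,i})\,\delta_{z_{k,i}},
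\]
where $\nu$ has finite total variation. By \eqref{univ}, the measure $\nu$ is determined by $f$, so it is not random. It is non-zero and purely atomic. Fix one of its atoms. This point must be one of the inputs, which has probability zero because $\mu$ has no atoms.
\end{proof}

The next lemma lets the recursion restart after a large residual, whatever the current state is.

\begin{lemma}\label{lem:restart}
There exist $c_0,c,C>0$ and $\ell\in\mathbb N$, uniform for $\eta$ in compact subsets of $(0,\infty)$, with the following properties. Call $f$ \emph{$u$-spread} if $\mu(|f|>c_0u)\ge c_0$.

(a) For every $f$ and $u>0$ there are $\cF_k$-measurable events $E_k\subset\{r_k(f)>u\}$ on which $f_{k-1}$ or $f_k$ is $u$-spread, and such that $\PP(r_k(f)>u\mid\cF_{k-1})\le2b\,\PP(E_k\mid\cF_{k-1})$.

(b) If $f$ is $u$-spread, then $\PP(R_{n+\ell}(f)>t)\ge c\,G_n(Ct/u)$ for all $n\ge1$ and $t>0$.
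\end{lemma}

\begin{proof}
(a) By \textbf{(A1)}, balls of a given radius have mass bounded below, and their mass tends to zero uniformly with the radius. Call a batch separated if its points are at distance at least $\delta$ from each other. Fix $\delta$ so that a batch is separated with probability at least $1/2$, given any value of its first point. Let $E_k$ be the event that $r_k(f)>u$ and batch $k$ is separated. Then
\[
\PP(E_k\mid\cF_{k-1})\ge\tfrac12\mu(|f_{k-1}|>u)\ge\tfrac1{2b}\PP(r_k(f)>u\mid\cF_{k-1}).
\]
Consider the functions $g=(\eta/b)\sum_i\gamma_ia_{z_i}$ with $\max_i|\gamma_i|=1$ and $(z_i)$ separated. They form a compact subset of $C(\cZ)$, which does not contain $0$ by \eqref{univ}. So all of them satisfy $\mu(|g|>2c_0)\ge2c_0$ for some $c_0>0$. On $E_k$, the function $(f_{k-1}-f_k)/r_k(f)$ is of this form. Hence $f_{k-1}$ or $f_k$ is $u$-spread.

(b) Draw $z_0,\dots,z_b$ i.i.d.\ from $\mu$, independently of the batches. Let $M^{(j)}$ be the step operator of the batch that omits $z_j$. A direct computation gives
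\begin{equation}\label{ident}
\eta f(z_0)a_{z_0}=f+(b-1)M^{(0)}f-\sum\nolimits_{j=1}^bM^{(j)}f.
\end{equation}
The map $R_n(\cdot)$ is a random seminorm, and $\PP(R_n(M^{(j)}f)>t)\le\PP(R_{n+1}(f)>t)$. A union bound therefore yields
\begin{equation}\label{one}
\int\PP\big(|f(z)|R_n(a_z)>2bt/\eta\big)\,\mu(dz)\le(b+2)\,\PP(R_{n+1}(f)>t).
\end{equation}
By \eqref{univ}, $K$ is positive on the diagonal. So there is $\rho>0$ such that $K(z,z')\ge c$ whenever $\mathrm{dist}(z,z')<3\rho$. Taking $f=a_z$ in \eqref{one} gives
\[
\PP(R_{n+1}(a_z)>t)\ge c\int_{\mathrm{dist}(z,z')<3\rho}\PP(R_n(a_{z'})>Ct)\,\mu(dz').
\]
Since $\cZ$ is compact and connected, there is $\ell$ such that any two points are joined by a chain of $\ell-1$ steps shorter than $\rho$. Hence the $(\ell-1)$-fold iterate of the integral kernel $\mathbf 1\{\mathrm{dist}(z,z')<3\rho\}$ is bounded below. It follows that $\PP(R_{n+\ell-1}(a_z)>t)\ge cG_n(Ct)$ for every $z$. One more application of \eqref{one} proves (b).
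\end{proof}

We can now identify $\alpha$ as the exponent of large excursions.

\begin{lemma}\label{lem:burst}
(a) We have $h(s)=1$ if and only if $s\le\alpha$. If $\alpha<\infty$, then $G(t)\le Ct^{-\alpha}$. If $\alpha=\infty$, then $R$ is bounded.

(b) If $s>\alpha$, then $G_{\lceil C\log t\rceil}(t)\ge ct^{-s}$ for all $t\ge2$.

(c) The index $\alpha$ is upper semicontinuous in $\eta$.

(d) We have $\alpha=\infty$ if and only if $\eta\le2$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $k$ with $r_k>u$. The events $\{\tau\ge k\}\cap E_k$ are disjoint, so Lemma~\ref{lem:restart}(a) gives
\[
G_n(u)=\sum_{k\le n}\PP(\tau\ge k,\ r_k>u)\le2b\,\PP(f_k\text{ is $u$-spread for some }k\le n).
\]
Apply Lemma~\ref{lem:restart}(b) at the first such $k$. For some $c_1\in(0,1)$, locally uniform in $\eta$, we get $G_{n+m+\ell}(c_1uv)\ge c_1G_n(u)G_m(v)$. Thus $\tilde G_n(t):=c_1G_n(t/c_1)$ satisfies
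\begin{equation}\label{super}
\tilde G_{n+m+\ell}(uv)\ge\tilde G_n(u)\,\tilde G_m(v).
\end{equation}
Define
\[
\alpha':=\inf_{n\ge1,\ t>1}\frac{-\log\tilde G_n(t)}{\log t}\in[0,\infty].
\]
The upper bounds on $G$ in (a) hold for $\alpha'$ by definition. If $s>\alpha'$, then $\tilde G_n(t_0)\ge t_0^{-s}$ for some $n$ and $t_0>1$. By \eqref{super}, $\tilde G_{j(n+\ell)}(t_0^j)\ge t_0^{-js}$ for all $j$, which gives (b) for $\alpha'$. Each $G_n(t)$ is lower semicontinuous in $\eta$ by Fatou's lemma, which gives (c) for $\alpha'$.

We now show that $h(s)=1$ if and only if $s\le\alpha'$, so that $\alpha'=\alpha$. If $s>\alpha'$, then (b) with an exponent in $(\alpha',s)$ shows that $\E R_n^s$ grows exponentially. As $R_n\le\max_{k<n}\|\Pi_k\|$, we get $h(s)>1$. Now let $0<s\le\alpha'$. Since $R_k\le(1+\eta)^k$, integrating the tail bound gives $\E R_k^s\le Ck$. Moreover,
\[
\|\Pi_k-\Pi_{k-1}\|\le(\eta/b)\sum\nolimits_i\|\Pi_{k-1}^*a_{z_{k,i}}\|.
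\]
The operators $\Pi_{k-1}^*$ and $\Pi_{k-1}$ have the same law, so each summand is distributed as $\|f_{k-1}\|\le1+\eta kR_k$. Hence $\E\|\Pi_k\|^s$ grows at most polynomially, and $h(s)=1$.

For (d), if $\eta\le2$, then $\|M_k\|\le1$ and $\alpha=\infty$. Conversely, let $\alpha=\infty$. Then $R\le C$ almost surely. By continuity and full support, this bound holds for every $z$ and every sequence of inputs. Take all of them equal to a point with $K(z,z)=1$. Then $r_k=|1-\eta|^{k-1}$, so $\eta\le2$.
\end{proof}

The next result says that there cannot be many residuals of moderate size without a large one.

\begin{lemma}\label{lem:count}
Let $\tau_L:=\inf\{k\ge1:r_k(f)>L\}$.

(a) If $q>\alpha$, then $\E\sum_{k<\tau_L}r_k(f)^q\le CL^q$, with $C$ independent of $f$ and $L$.

(b) If $0<\alpha<q$, then $\PP(S_q>t)\le Ct^{-\alpha}$.

(c) If $0<s<\alpha<q$, then $\sum_{k\le N}\E r_k^s\le CN^{1-s/q}$.

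(d) If $\alpha>1$, then $\eta\lambda_1<2$.
\end{lemma}

\begin{proof}
(a) Fix $s\in(\alpha,q)$ and $j\ge1$, and let $u:=2^{-j}L$. By Lemmas~\ref{lem:restart}(b) and \ref{lem:burst}(b), a $u$-spread state is followed within $\ell_j\le Cj$ steps by a residual above $L$, with probability at least $\pi:=c2^{-js}$. Let $\sigma_1$ be the first time at which $f_k$ is $u$-spread, and let $\sigma_{i+1}$ be the first such time strictly after $\sigma_i+\ell_j$. By the strong Markov property,
\[
\PP(\sigma_i<\infty,\ \sigma_i\le\tau_L)\le(1-\pi)^{i-1}.
\]
So the expected number of $u$-spread times up to $\tau_L$ is at most $(\ell_j+1)/\pi$. Since $\{k\le\tau_L\}\in\cF_{k-1}$, Lemma~\ref{lem:restart}(a) gives
\[
\E\,\#\{k\le\tau_L:r_k(f)>2^{-j}L\}\le4b(\ell_j+1)/\pi\le Cj2^{js}.
\]
Multiplying by $(2^{1-j}L)^q$ and summing over $j$ proves (a).

(b) Apply (a) from the time $\tau_{2^{j-1}}$, on the event that this time is finite. This gives
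\[
\E\sum_{\tau_{2^{j-1}}\le k<\tau_{2^j}}r_k^q\le C2^{jq}G(2^{j-1})\le C2^{j(q-\alpha)},\qquad j\ge1.
\]
Hence $\E\sum_{k<\tau_{2^n}}r_k^q\le C2^{n(q-\alpha)}$. By Markov's inequality, $\PP(S_q>2^n)\le G(2^n)+C2^{-n\alpha}\le C2^{-n\alpha}$.

(c) By H\"older's inequality, $\sum_{k\le N}r_k^s\le N^{1-s/q}S_q^s$, and $\E S_q^s<\infty$ by (b).

(d) If $\alpha=\infty$, then $\eta\le2<2/\lambda_1$. Otherwise, let $\phi$ be an eigenfunction for $\lambda_1$. The mean of $\int f_k\phi\,d\mu$ given $z$ is $(1-\eta\lambda_1)^k\lambda_1\phi(z)$, so $\E r_{k+1}\ge c|1-\eta\lambda_1|^k$. By (c), $\sum_{k\le N}\E r_k=o(N)$. Hence $|1-\eta\lambda_1|<1$.
\end{proof}

For the remaining lemmas, given $s\in(1,2]$ and $w\in[1/2,1]$, we define
\[
V_w(f):=\sum_{k\ge0}w^k\,\E\|\Pi_kf\|_s^s,\qquad A_w:=\int V_w(a_z)\,\mu(dz),\qquad\Psi(f):=\sum_{t\ge0}\|D^tf\|_s^s.
\]
We also write $m_k:=\E\|f_k\|_s^s$. Then $A_w=\sum_kw^km_k$ and $m_k\le\E r_{k+1}^s\le bm_k$. By the Markov property,
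\begin{equation}\label{harm}
V_w(f)=\|f\|_s^s+w\,\E V_w(M_1f).
\end{equation}
For every continuous seminorm $N$ on $\cH$, convexity gives
\begin{equation}\label{kick}
\E\,N\big((M_1-D)f\big)^s\le(2\eta)^s\int|f(z)|^sN(a_z)^s\,\mu(dz).
\end{equation}

\begin{lemma}\label{lem:res}
Let $s\in(1,2]$ and $s\le\alpha$. Assume that $s=2$ or that \textbf{(A4)} holds.

(a) For $w<1$ we have $\sup_zV_w(a_z)\le C(1+A_w)$ and $V_w(f)\le C(1+A_w)\Psi(f)$, with $C$ independent of $w$ and $f$.

(b) If $A_1<\infty$, then $\alpha(\eta')\ge s$ for some $\eta'>\eta$.
\end{lemma}

\begin{proof}
(a) Since $h(s)=1$, the quantity $A^*:=\sup_zV_w(a_z)$ is finite. Consider the expansion
\[
\Pi_kf=D^kf+\sum\nolimits_{t=1}^kM_k\cdots M_{t+1}(M_t-D)D^{t-1}f.
\]
The summands are martingale differences in the order $t=k,\dots,1$. We apply \eqref{vbe} at each point of $\cZ$ and integrate. We then use \eqref{kick} with $N(g)^s=\E\|\Pi_{k-t}g\|_s^s$, and sum over $k$ with weights $w^k$. The result is
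\begin{equation}\label{first}
V_w(f)\le C_1\sum_{t\ge0}\int|(D^tf)(z)|^s\big(1+V_w(a_z)\big)\mu(dz)\le C_1(1+A^*)\Psi(f).
\end{equation}
By Lemma~\ref{lem:count}(d), $\eta\lambda_1<2$. We claim that $\sup_z\Psi(D^Ta_z)\to0$ as $T\to\infty$. Under \textbf{(A4)}, the bound $\|g\|_s^s\le\|g\|_1\|g\|_\infty^{s-1}$ gives
\begin{equation}\label{tail}
\sum_{t\ge T}\sup_z\|D^ta_z\|_s^s\le C(T+1)^{-\gamma}\quad\text{for all }0<\gamma<(s-1)(1-1/\beta).
\end{equation}
For $s=2$, the spectral theorem gives $\Psi(f)\le C\|f\|^2$, and $D^T\to0$ uniformly on the compact set $\{a_z:z\in\cZ\}$. This proves the claim.

Fix $T$ with $C_1\sup_z\Psi(D^Ta_z)\le1/2$. Take $f$ to be a feature in the first inequality of \eqref{first}, and use $|D^tf|\le1$ for $t<T$. This gives $A^*\le C_1T(1+A_w)+(1+A^*)/2$. Both bounds in (a) follow.

(b) Letting $w\uparrow1$ in (a), we see that $V:=V_1$ is bounded on the features. It is therefore finite on their linear span, which every $M_k$ preserves. For $f$ in this span, let $\varphi(t):=\E V(f-t\eta\hat H_1f)$. This function is an integral of functions $t\mapsto|x+ty|^s$. Each of these is convex, and its derivative varies by at most $C|y|^s$ on $[0,2]$. So for $t\in[0,2]$,
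\[
\varphi'(t)\le\varphi'(0)+C\,\E V(\hat H_1f)\le\varphi(1)-\varphi(0)+C\|f\|_s^s.
\]
By \eqref{harm}, $\varphi(1)=\varphi(0)-\|f\|_s^s$. Hence $\varphi(1+\delta)\le V(f)-\frac12\|f\|_s^s$ for some $\delta>0$ that does not depend on $f$. At the stepsize $\eta':=(1+\delta)\eta$, telescoping gives $\sum_k\E r_k^s\le2bA_1<\infty$. Thus $\E R^s<\infty$, and Lemma~\ref{lem:burst}(b) shows that $\alpha(\eta')\ge s$.
\end{proof}

Under locality, slow growth of the partial sums of $m_k$ already implies their convergence.

\begin{lemma}\label{lem:crit}
Assume \textbf{(A4)}. Let $s\in(1,2]$ satisfy $s<\alpha<\infty$ and $1-s/\alpha<(s-1)(1-1/\beta)$. Then $A_1<\infty$.
\end{lemma}

\begin{proof}
Choose $q>\alpha$ and $\gamma$ with $1-s/q<\gamma<(s-1)(1-1/\beta)$. In particular $\gamma<1$. The summands in
\[
D^tf_n=D^{t+n}a_z+\sum\nolimits_{i=1}^nD^{t+n-i}(M_i-D)f_{i-1}
\]
are martingale differences. Set $m_{-1}:=1$. By \eqref{vbe}, \eqref{kick} and \eqref{tail},
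\[
\E\Psi(f_n)\le C\sum\nolimits_{i=0}^nm_{i-1}(n-i+1)^{-\gamma}.
\]
Averaging over $n$ and using Lemma~\ref{lem:count}(c), we obtain
\[
\frac1N\sum_{n<N}\E\Psi(f_n)\le CN^{-\gamma}\Big(1+\sum_{k<N}m_k\Big)\le CN^{1-s/q-\gamma}\to0.
\]
So we can fix $n$ such that $C\,\E\Psi(f_n)\le1/2$, where $C$ is the constant of Lemma~\ref{lem:res}(a). For $w<1$, that lemma gives
\[
A_w\le\sum\nolimits_{k<n}m_k+\E V_w(f_n)\le\sum\nolimits_{k<n}m_k+(1+A_w)/2.
\]
Since $A_w$ is finite, it is bounded uniformly in $w$. Letting $w\uparrow1$ completes the proof.
\end{proof}

Next we treat the finite-variance regime. Note that $\alpha(\ecrit)\ge2$ by Lemma~\ref{lem:burst}(c).

\begin{lemma}\label{lem:ms}
If $\eta<\ecrit$, then $\E S_2^s<\infty$ for $s=2$ and for all $s\in(2,\alpha)$.
\end{lemma}

\begin{proof}
Let $V=V_w$, $A=A_w$ and $M'$ refer to the stepsize $\ecrit$ and the exponent $2$, with $w<1$. Then $V$ is a quadratic form. By \eqref{ident} and \eqref{harm}, $\int f(z)^2V(a_z)\mu(dz)\le CV(f)$. The chaining argument of Lemma~\ref{lem:restart}(b) then gives $\inf_zV(a_z)\ge cA$, with $c$ independent of $w$. Hence
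\[
\E V(f-M'f)\ge(\ecrit^2/b)\int f(z)^2V(a_z)\,\mu(dz)\ge cA\|f\|_2^2.
\]
With $\theta:=\eta/\ecrit$ we have $M_1=(1-\theta)I+\theta M'$. Therefore
\[
\E V(M_1f)=(1-\theta)V(f)+\theta\,\E V(M'f)-\theta(1-\theta)\E V(f-M'f)\le V(f)/w-cA\|f\|_2^2.
\]
We telescope this inequality and use $V(f)\le C(1+A)\|f\|^2$, which follows from Lemma~\ref{lem:res}(a). Since $A\ge m_0>0$, letting $w\uparrow1$ gives $\sum_k\E\|\Pi_kf\|_2^2\le C\|f\|^2$. This proves the case $s=2$. It also shows that the last sum equals $\langle f,Pf\rangle$ for a bounded operator $P\succeq0$.

Now let $2<s<\alpha$. The process
\[
W_n:=\langle f_n,Pf_n\rangle+\frac1b\sum_{k\le n}\sum_{i\le b}f_{k-1}(z_{k,i})^2
\]
is a martingale, and $|W_k-W_{k-1}|\le Cr_k(\|Pf_{k-1}\|_\infty+\|f_{k-1}\|_\infty)$. By \eqref{weak}, for every $\eps>0$ there is $c_\eps>0$ such that each $f\in\cH$ satisfies
\[
\|Pf\|_\infty+\|f\|_\infty\le\eps\|f\|\qquad\text{or}\qquad\mu(|f|>c_\eps\|f\|)\ge c_\eps.
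\]
Let $U$ be the supremum of $\|f_k\|$ over the times $k$ at which the second alternative holds, with $U:=0$ if there are none. Stopping at the first such time with $\|f_k\|>t$ gives $c_\eps\PP(U>t)\le G(c_\eps t)$. So $\E U^s<\infty$.

Let $X_n:=(\sum_{k\le n}r_k^2)^{1/2}$. Then $X_n^2\le bW_n$. By \eqref{step}, $|W_k-W_{k-1}|\le Cr_k(\eps+\eps X_n+U)$ for $k\le n$, with $C$ independent of $\eps$. We apply \eqref{bdg} with exponent $s/2$, followed by the Cauchy--Schwarz inequality. The finite number $y_n:=(\E X_n^s)^{1/s}$ then satisfies
\[
y_n^2\le C+C\eps y_n^2+Cy_n\big(1+(\E U^s)^{1/s}\big).
\]
For small $\eps$, this bounds $y_n$ uniformly in $n$.
\end{proof}

Finally, we show that for large batches the top eigendirection drives $\alpha(\ecrit)$ down to $2$.

\begin{lemma}\label{lem:batch}
If $\lambda_1$ is simple, then $\alpha(\ecrit)\to2$ as $b\to\infty$.
\end{lemma}

\begin{proof}
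Let $\eta=\ecrit\in[2,2/\lambda_1)$. Fix $s\in(2,3]$ and a small $\eps>0$. In this proof, constants may depend on $s$ and $\eps$, but not on $b$ or on $w\in[1/2,1)$. We take $b$ large in terms of $s$ and $\eps$, and show that $\alpha<s$.

\emph{Step 1: decomposition.} Let $\phi$ be the top eigenfunction, with $\|\phi\|_2=1$. Write $f_k=Y_k\phi+g_k$ with $g_k\perp\phi$. Set $\theta:=1-\eta\lambda_1$ and $\delta:=1-\theta^2$. Then $Y_{k+1}=\theta Y_k+\zeta_{k+1}$, where
\[
\zeta_{k+1}:=-\frac{\eta\lambda_1}{b}\sum_i\big((\phi f_k)(z_{k+1,i})-Y_k\big),\qquad\E[\zeta_{k+1}^2\mid\cF_k]=\frac{\eta^2\lambda_1^2}{b}\Var(\phi f_k).
\]
Let $\bar a_z$ be the projection of $a_z$ on $\phi^\perp$, and let $\kappa_t(z,z'):=\langle\bar a_z,D^t\bar a_{z'}\rangle$. For $j\ge2$ we have $|1-\eta\lambda_j|\le1-c\lambda_j$. Hence $|\kappa_t|\le1$ and $\sup_z\sum_t\|\kappa_t(z,\cdot)\|_2^2\le C$. Moreover,
\begin{equation}\label{g}
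g_k(z)=(D^kg_0)(z)-\frac\eta b\sum_{t\le k}\sum_{i\le b}\Big(\kappa_{k-t}(z,z_{t,i})f_{t-1}(z_{t,i})-\int\kappa_{k-t}(z,\cdot)f_{t-1}\,d\mu\Big).
\end{equation}
Define the quadratic forms $Q_t(f):=\int\Var(\kappa_t(z,\cdot)f)\,\mu(dz)$. They satisfy $\sum_tQ_t(f)\le C\|f\|_2^2$. Orthogonality of martingale differences gives
\begin{equation}\label{g2}
\E\big[\|g_{k+n}\|_2^2\mid\cF_k\big]=\|D^ng_k\|_2^2+\frac{\eta^2}{b}\sum_{t<n}\E\big[Q_t(f_{k+n-1-t})\mid\cF_k\big].
\end{equation}
There are two cases.
\begin{itemize}
\item[(1)] If $\phi^2$ is not constant, put $v:=\eta^2\lambda_1^2\Var(\phi^2)/b$. Then $v\asymp b^{-1}$.
\item[(2)] Otherwise we may take $\phi\equiv1$, and $\Var(\phi f_k)=\|g_k\|_2^2$. Put $J:=\sum_tQ_t(1)$ and $v:=\eta^4\lambda_1^2J/b^2$. Here $Q_t(1)=\sum_{j\ge2}\lambda_j^2(1-\eta\lambda_j)^{2t}$. So the series for $J$ converges uniformly in $b$, and $v\asymp b^{-2}$.
\end{itemize}

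\emph{Step 2: $\delta\le(1+\eps)v$.} Start from $f_0=a_z$ with $z\sim\mu$. Let $\mathsf A$, $\mathsf B$ and $\mathsf Z$ be the sums over $k\ge0$ of $w^k\E Y_k^2$, $w^k\E\|g_k\|_2^2$ and $w^k\E\zeta_{k+1}^2$. They are finite since $h(2)=1$. By \eqref{g2}, $\mathsf B\le C+C(\mathsf A+\mathsf B)/b$, so $\mathsf B\le C+C\mathsf A/b$. By Lemma~\ref{lem:res}(b) and the definition of $\ecrit$, $\mathsf A+\mathsf B\to\infty$ as $w\uparrow1$. Hence $\mathsf A\to\infty$.

In case (1), $\mathsf Z\le(1+\eps/2)v\mathsf A+C\mathsf B/b$. In case (2), $\mathsf Z=\eta^2\lambda_1^2\mathsf B/b$, and \eqref{g2} gives $\mathsf B\le C+(\eta^2/b)\big((1+\eps/2)J\mathsf A+C\mathsf B\big)$. In both cases $\mathsf Z\le(1+\eps)v\mathsf A+C$. Summing the identity $\E Y_{k+1}^2=(1-\delta)\E Y_k^2+\E\zeta_{k+1}^2$ with weights $w^k$ gives $\delta\mathsf A\le C+\mathsf Z$. Letting $w\uparrow1$ proves the claim.

\emph{Step 3: moments of order $s$.} Suppose that $\alpha\ge s$, and now start from $f_0=\phi$. Redefine $\mathsf A$, $\mathsf B$ and $\mathsf Z$ as the sums of $w^k\E|Y_k|^s$, $w^k\E\|g_k\|_s^s$ and $w^k\E|\zeta_{k+1}|^s$. They are finite since $h(s)=1$. Applying \eqref{ros} and Jensen's inequality to \eqref{g} gives
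\[
\E|g_k(z)|^s\le Cb^{-s/2}\sum_{t\le k}\int\kappa_{k-t}(z,z')^2\,\E|f_{t-1}(z')|^s\mu(dz').
\]
Integrating in $z$ and summing over $k$ yields $\mathsf B\le Cb^{-s/2}(\mathsf A+\mathsf B)$. Also by \eqref{ros}, $\E|\zeta_{k+1}|^s\le Cb^{-s/2}\E\|\phi f_k-Y_k\|_s^s$, where $\phi f_k-Y_k=g_k$ in case (2). In both cases we conclude that
\begin{equation}\label{BZ}
\mathsf B\le Cb^{-s/2}\mathsf A,\qquad\mathsf Z\le Cv^{s/2}\mathsf A.
\end{equation}
We claim that, for $w$ close to $1$,
\begin{equation}\label{gain}
\sum\nolimits_kw^k\,\E\big[|Y_k|^{s-2}\zeta_{k+1}^2\big]\ge(1-5\eps)v\mathsf A.
\end{equation}
For each fixed $j\ge0$, H\"older's inequality and \eqref{BZ} give
\begin{equation}\label{cross}
\sum\nolimits_kw^k\,\E\big[|Y_k|^{s-2}\|g_{k+j}\|_2^2\big]\le C_j\mathsf A/b.
\end{equation}
In case (1), the claim follows from \eqref{cross} and the bound $\Var(\phi f_k)\ge(1-\eps)Y_k^2\Var(\phi^2)-C\|g_k\|_2^2$.

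In case (2), fix $n$, independent of $b$, with $\sum_{t<n}Q_t(1)\ge(1-\eps)J$. We have $Q_t(f_j)\ge(1-\eps)Q_t(1)Y_j^2-C\|g_j\|_2^2$ and $\E[Y_{k+j}^2\mid\cF_k]\ge(1-\delta)^jY_k^2$. By Step 2, $\delta\to0$ as $b\to\infty$. So \eqref{g2} and \eqref{cross} give
\[
\sum\nolimits_kw^k\,\E\big[|Y_k|^{s-2}\|g_{k+n}\|_2^2\big]\ge(1-3\eps)\eta^2J\mathsf A/b.
\]
We now replace $Y_k$ by $Y_{k+n}$ on the left. We have $\big||Y_{k+1}|-|Y_k|\big|\le\delta|Y_k|+|\zeta_{k+1}|$, and $|x^{s-2}-y^{s-2}|\le|x-y|^{s-2}$ for $x,y\ge0$. By H\"older's inequality and \eqref{BZ}, the error is at most $C(\delta+\sqrt v)^{s-2}\mathsf A/b$. Shifting the index costs a factor $w^n$. This proves \eqref{gain}.

\emph{Step 4: conclusion.} For all real $y$ and $\zeta$,
\[
|y+\zeta|^s\ge|y|^s+s|y|^{s-2}y\zeta+\Big(\frac{s(s-1)}2-\eps\Big)|y|^{s-2}\zeta^2-C|\zeta|^s.
\]
This follows from Taylor's formula when $|\zeta/y|$ is small, and from convexity otherwise. Take $y=\theta Y_k$ and $\zeta=\zeta_{k+1}$, take expectations, and sum with weights $w^k$. We use $|\theta|^s\ge1-s\delta/2$, Step 2, \eqref{BZ} and \eqref{gain}, and divide by $\mathsf A$. This gives
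\[
\frac1w-1\ge v\Big[-\frac s2(1+\eps)+\Big(\frac{s(s-1)}2-\eps\Big)|\theta|^{s-2}(1-5\eps)-Cv^{s/2-1}\Big].
\]
Since $s>2$, the bracket is positive when $\eps$ is small and $b$ is large. Letting $w\uparrow1$ gives a contradiction. Hence $2\le\alpha(\ecrit)<s$ for all large $b$.
\end{proof}

\end{document}
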